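\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Rema}[Thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\agp}[1]{\langle #1\rangle}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\Exc}{\mathrm{Exc}}
\newcommand{\Fee}{\mathrm{Fee}}
\newcommand{\eq}[1]{Eq.~\eqref{#1}}

\title{Follow-the-Perturbed-Leader Has the Optimal Gap-Dependent Regret\\
at Finite Horizons for $m$-Set Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
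\maketitle

\begin{abstract}
We study the stochastic $m$-set semi-bandit, in which $m$ out of $d$ arms are played in each of $n$ rounds. Follow-the-Perturbed-Leader (FTPL) with Fr\'echet perturbations is known to have regret $\cO(\sum_i\log(n)/\Delta_i)$ plus an additive term, for which all known bounds are polynomial in $m$ and $d$. We determine how far this guarantee can be improved, by FTPL or by any other policy. For gaps $\Delta_{m+1}\le\dots\le\Delta_d$ that are large enough to be detected in $n$ rounds, the answer is
\[
\sum_{j=1}^{d-m}\frac{1}{\Delta_{m+j}}\log\Big(e+\frac{mn\Delta_{m+j}^2}{j}\Big)
\]
up to absolute constants. We prove that a policy which obeys this bound everywhere cannot improve on it at any such gap vector, and that no policy at all avoids its horizon-free part $\sum_{j\le m}\log(em/j)/\Delta_{m+j}$. We then show that the unmodified FTPL policy attains the bound for every $m$. In particular, its additive term drops from $d^{11/3}/\Delta$ to $d/\Delta$ for $m=d/2$, and to $\log(d)/\Delta$ for $m=d-1$, where $\Delta$ is the smallest gap.
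\end{abstract}

\section{Introduction}
In the $m$-set semi-bandit problem, a learner repeatedly picks $m$ of $d$ arms, pays the sum of their losses, and sees the loss of each picked arm. A Best-of-Both-Worlds (BOBW) policy has regret of order $\sqrt n$ against adversarial losses and of order $\log n$ against i.i.d.\ losses, without being told which it faces.

\citet{zhan} showed that a very simple policy comes close to this goal. It is Follow-the-Perturbed-Leader (FTPL) with Fr\'echet perturbations, geometric resampling and learning rate $1/\sqrt t$. Let $\Delta_i$ be the gap between the mean of arm $i$ and the $m$-th smallest mean, and let $\Delta$ be the smallest positive gap. When the optimal action is unique, their stochastic bound is
\begin{equation}\label{zhanbound}
\cO\Big(\sum_{i:\Delta_i>0}\frac{\log n}{\Delta_i}\Big)
+\cO\Big(\frac{m^2d\log d+m^{11/3}+md^2}{\Delta}\Big).
\end{equation}
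\citet{chen26} later proved that the same policy has adversarial regret $\cO(\sqrt{nmd})$, which is optimal for $m\le d/2$. They also obtained the alternative additive term $\cO(m^3d/\Delta)$, and \citet{chenmatroid} extended both results to matroids.

These results leave the stochastic side far from settled. The first term of \eq{zhanbound} has the right order when $n\to\infty$ with everything else fixed \citep{avw}. However, with equal gaps and $m=d/2$, it exceeds the known additive terms only when $\log n$ is of order $d^{8/3}$. Two questions therefore remain. How large must the additive term be? And what should stand inside the logarithm when $n$ is finite?

\subsection{Contribution}
We answer both questions up to absolute constants, in terms of a single quantity $\Psi_n$. This is the sum displayed in the abstract, with very small gaps truncated.

First, every policy pays an additive term of order $\sum_{j\le m\wedge(d-m)}\log(em/j)/\Delta_{m+j}$ (Theorem~\ref{additive}). Second, a policy with regret $\cO(\Psi_n)$ on all instances has regret $\Omega(\Psi_n)$ at each vector of detectable gaps (Theorem~\ref{optimal}). The construction spreads the optimal arms over many levels. A policy that overlooks one improved arm then also overlooks a whole group of optimal arms, which produces the factor $m$ inside the logarithm. Third, the policy of \citet{zhan} has regret $\cO(\Psi_n)$ on every instance, for all $m$ and $n$ (Theorem~\ref{upper}).

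The upper bound needs two new ingredients. One is a dimension-free bound on the stability ratios of FTPL, summed over the suboptimal arms (Lemma~\ref{ratio}). The other deals with the left tail of the Fr\'echet law, which is so steep that the usual self-bounding argument leads to $\log^3(em/j)$ in place of $\log(em/j)$. We avoid this loss by comparing FTPL with a copy of itself that may drop only a small, adaptively chosen set of optimal arms.

\subsection{Related Works}
\paragraph{FTPL}
\citet{honda} proved the first BOBW guarantee for FTPL, in the case $m=1$. Geometric resampling is due to \citet{neu}. We use the potential-based view of \citet{abernethy} and \citet{zhan}, and the self-bounding technique of \citet{tsallis}. Bounds on a single stability ratio in terms of the rank of the arm appear in \citet{honda}, \citet{zhan}, \citet{chennote} and \citet{chen26}. Our Lemma~\ref{rank} is such a bound, reproved here for completeness. \citet{chenmatroid} bound the ratio by a power of a selection probability in a modified problem. Lemma~\ref{ratio} uses the actual probabilities.

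\paragraph{BOBW}
For $m$-sets, the hybrid-regularizer policy of \citet{zlw} has stochastic regret $\cO(\sum_i(\log n+\log^2d)/\Delta_i)$. Theorem~\ref{upper} improves both summands of that bound. For $m=1$, \citet{masoudian} sharpened the argument of the logarithm for Tsallis-INF.

\paragraph{Lower bounds}
The asymptotic regret with multiple plays is known \citep{avw,komiyama}. For $m=1$ and Gaussian noise, \citet{lattimore} gave an index policy and a matching finite-time lower bound. Theorem~\ref{optimal} follows his approach of proving that a policy cannot be better at one place without being worse at another. We use change-of-measure and symmetrization arguments as in \citet{garivier}. Logarithms of the number of arms also arise in top-$m$ identification \citep{simulator} and in the stochastic experts problem \citep{mourtada}, which is close to the case $m=d-1$ of Theorem~\ref{additive}. We know of no earlier matching finite-time bounds for general $m$.

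\section{Preliminaries}
This section fixes the model and recalls the policy.

\subsection{The Problem Setting and Notation}
Let $1\le m<d$, $d'=d-m$, $[m]=\{1,\dots,m\}$ and $\mathcal A=\{a\in\{0,1\}^d:\|a\|_1=m\}$. We identify an action with its set of arms. The loss vectors $\ell_t\in[0,1]^d$ are i.i.d.\ with mean $\nu$, and their coordinates may be dependent. In round $t$ the learner plays $A_t\in\mathcal A$ and sees $\ell_{t,i}$ for $i\in A_t$. An instance is \emph{Bernoulli} if the coordinates are independent Bernoulli variables.

In the analysis we label the arms so that $\nu_1\le\dots\le\nu_d$. We call the arms of $a_\star=[m]$ optimal and the others suboptimal, even if there are ties. The gaps are $\Delta_i=\nu_i-\nu_m$ for $i>m$, and we abbreviate $\delta_j=\Delta_{m+j}$ for $j\in[d']$. The regret is $\Reg_n=\E\sum_{t\le n}\agp{A_t-a_\star,\nu}$. Define
\begin{equation}\label{psi}
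\tau_j=\begin{cases}\log(em/j)&j\le m,\\ j/m&j>m,\end{cases}\qquad
\bar\delta_j=\delta_j\vee\sqrt{\frac{\tau_j}{n}},\qquad
\psi_j(n)=\frac{1}{\bar\delta_j}\log\Big(e+\frac{mn\bar\delta_j^2}{j}\Big),
\end{equation}
and $\Psi_n=\sum_{j=1}^{d'}\psi_j(n)$. Put $\omega_j=1\vee(j/m)$. By Lemma~\ref{shape}, $\psi_j(n)$ is within constant factors of $\alpha_j(n)+\gamma_j(n)$, where
\[
\alpha_j(n)=\1_{\{j\le m\}}\Big(\sqrt{n\tau_j}\wedge\frac{\tau_j}{\delta_j}\Big),\qquad
\gamma_j(n)=\frac1{\delta_j}\log\Big(1+\delta_j\sqrt{\frac n{\omega_j}}\Big).
\]
At $\delta_j=0$ these are read as limits. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\log_+x=(\log x)^+$.

\subsection{FTPL Policy}
The Fr\'echet law has distribution function $F(x)=e^{-1/x^2}$ for $x>0$, and $F(x)=0$ otherwise. Let $f=F'$, $\bar F=1-F$ and $p(x)=(x\vee1)^{-2}$. Then
\begin{equation}\label{frechet}
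p(x)/2\le\bar F(x)\le p(x),\qquad f(x)\le2(x\vee1)^{-3}.
\end{equation}
Throughout, FTPL means Algorithm~1 of \citet{zhan} with $\eta_t=1/\sqrt t$. It starts from $\hat L_1=0$. In round $t$ it draws a vector $r_t$ of i.i.d.\ Fr\'echet variables and plays the $m$ arms with the smallest values of $\hat L_{t,i}-\sqrt t\,r_{t,i}$. Let $\E_t$ denote expectation given the history before round $t$, and put
\[
w_t=\E_tA_t,\qquad Q_t=\sum_{i>m}w_{t,i}=\sum_{i\le m}(1-w_{t,i}).
\]

\paragraph{Geometric Resampling}
The update is $\hat L_{t+1}=\hat L_t+\hat\ell_t$ with $\hat\ell_{t,i}=\ell_{t,i}A_{t,i}K_{t,i}$. Given the history, $K_{t,i}$ is geometric with mean $1/w_{t,i}$ and independent of $(\ell_t,A_t)$. Thus $\hat\ell_{t,i}\ge0$, $\E_t\hat\ell_{t,i}=\nu_i$ and $\E_t\hat\ell_{t,i}^2\le2/w_{t,i}$.

\section{Main Results}
We state the lower bounds first. In both of them the policy may know $n$ and the gaps.

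\begin{Thm}\label{additive}
Let $0<\delta_1\le\dots\le\delta_{d'}\le1/4$. For every policy and every $n$, there is a Bernoulli instance with these gaps on which
\[
\Reg_n\ge c\sum_{j=1}^{m\wedge d'}\min\Big\{n\delta_j,\ \frac{\log(em/j)}{\delta_j}\Big\}.
\]
\end{Thm}

\begin{Thm}\label{optimal}
There are absolute constants $c,C_0>0$ with the following property. Fix $n$ and $B\ge1$, and suppose that a policy satisfies $\Reg_n\le B\Psi_n$ on every Bernoulli instance. Let $0<\delta_1\le\dots\le\delta_{d'}\le1/16$ satisfy
\begin{equation}\label{detectable}
n\delta_j^2\ge C_0B^4\tau_j
\end{equation}
for all $j$, or just for a set of indices that carries half of the sum $\Psi_n$. Then there is a Bernoulli instance with exactly these gaps on which $\Reg_n\ge c\Psi_n$.
\end{Thm}
\noindent
The proofs are in Sections~\ref{secadd} and~\ref{secopt}. Note that $c$ does not depend on $B$. The next theorem shows that FTPL meets the hypothesis of Theorem~\ref{optimal} with an absolute constant $B$.

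\begin{Thm}\label{upper}
For all $1\le m<d$, all $n\ge1$ and every stochastic instance, FTPL satisfies $\Reg_n\le C\Psi_n$. In particular, if the optimal action is unique, then
\begin{equation}\label{twoterm}
\Reg_n\le C\sum_{i>m}\frac{\log(e+n\Delta_i^2)}{\Delta_i}
+C\sum_{j=1}^{m\wedge d'}\frac{\log(em/j)}{\Delta_{m+j}}.
\end{equation}
\end{Thm}
\noindent
The proof is in Section~\ref{secupper}. The last sum in \eq{twoterm} is at most $2m/\Delta$, and it is the quantity that Theorem~\ref{additive} forces on every policy. It cannot be absorbed into the first term of \eq{zhanbound}. Indeed, for $m=d-1$, $\Delta=1/4$ and $n=\lceil16\log(em)\rceil$, that term is $\cO(\log\log d)$, while every policy has regret $\Omega(\log d)$.

\begin{Rema}
If all gaps equal $\Delta\le1/16$ and $n\Delta^2\ge C\tau_{d'}$, the optimal bound is of order
$\frac{d-m}{\Delta}\log\frac{mn\Delta^2}{d-m}$.
Moreover, $\Psi_n$ is largest at zero gaps. So FTPL has stochastic regret $\cO\big((d-m)\sqrt{n\log(d/(d-m))}\big)$ whenever $m>d/2$. Theorem~\ref{additive} with all gaps equal to $\sqrt{\tau_{d'}/n}$ shows that this is the minimax rate for $n\ge16\tau_{d'}$.
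\end{Rema}

\subsection{Regret Decomposition}
We now set up the proof of Theorem~\ref{upper}. The objects below depend on the instance and are used only in the analysis. Let
\[
\kappa_t=m\wedge\frac{\Psi_t}{\sqrt t},\quad
\Lambda_t=\log\frac{em}{\kappa_t},\quad
k_t=\lceil\kappa_t\Lambda_t\rceil,\quad
\varepsilon_t=\sqrt{\frac{\Lambda_t}{t}},\quad
\beta_t=C_1\sqrt{t\Lambda_t},
\]
where the absolute constant $C_1\ge2$ is fixed in Appendix~\ref{appdepth}. By Lemma~\ref{shape}, $\kappa_t$ is nonincreasing and $\sqrt t\kappa_t$ is nondecreasing. Hence $k_t\in[m]$ is nonincreasing and $1\le\Lambda_t\le\Lambda_{t+1}\le\Lambda_t+1/(2t)$. Call a round $t$ \emph{late} if $\kappa_t<m$. In the other rounds $k_t=m$ and $\Lambda_t=1$. Let $t_1$ be the first round with $t\ge\Lambda_t$; this inequality then holds for all $t\ge t_1$.

For a nonempty $U\subseteq[m]$, let $\mathcal A^U$ be the set of actions that contain $[m]\setminus U$. Define
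\[
\Phi_t^U(x)=\E_r\max_{a\in\mathcal A^U}\agp{a-a_\star,\sqrt t\,r-x}\ge0,
\]
and let $A_t^U$ be the maximizer for $x=\hat L_t$ and $r=r_t$. This is the choice FTPL would make if the only optimal arms it could drop were those in $U$.

Split the estimation error into two martingales,
\[
Y_{t,i}=\hat L_{t,i}-(t-1)\nu_i=M_{t,i}+N_{t,i}.
\]
Here $M_{t,i}$ sums $\hat\ell_{s,i}-\nu_i$ over the rounds $s<t$ with $w_{s,i}\ge1/2$, and $N_{t,i}$ sums over the remaining rounds. Let $\chi_\beta(x)$ equal $0$ for $x\le0$, $x^2/\beta$ for $0\le x\le\beta$, and $2x-\beta$ for $x\ge\beta$. This function is convex in $x$, nonincreasing in $\beta$, and at least $2x-\beta$. An optimal arm $j$ that is left out of $U$ is charged the fee
\[
\xi_{t,j}=\chi_{\beta_t}(N_{t,j}-\beta_t)+\chi_{\beta_t}(M_{t,j}-\beta_t)\ \ge\ 2Y_{t,j}-6\beta_t.
\]
Our potential is
\begin{equation}\label{potential}
P_t=\min\Big\{\Phi_{t-1}^U(\hat L_t)+\sum_{j\in[m]\setminus U}\xi_{t,j}\ :\ \{m-k_t+1,\dots,m\}\subseteq U\subseteq[m]\Big\}.
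\end{equation}
Let $U_t$ be a minimizer of least size.

\begin{Lem}\label{deco}
For $n\ge t_1$,
$\Reg_n\le\Reg_{t_1-1}+\E P_{t_1}+\sum_{t=t_1}^n\E[\Stab_t+\Exc_t+\Fee_t]$, where
\begin{align*}
\Stab_t&=\E_t\Phi_t^{U_t}(\hat L_{t+1})-\Phi_{t-1}^{U_t}(\hat L_t)+\E_t\agp{A_t^{U_t}-a_\star,\nu},\\
\Exc_t&=\E_t\agp{A_t-A_t^{U_t},\nu},\qquad
\Fee_t=\sum_{j\in[m]\setminus U_t}(\E_t\xi_{t+1,j}-\xi_{t,j}).
\end{align*}
\end{Lem}
\begin{proof}
Since $k_{t+1}\le k_t$, the set $U_t$ is admissible in the definition of $P_{t+1}$. Hence
$\E_t\agp{A_t-a_\star,\nu}\le P_t-\E_tP_{t+1}+\Stab_t+\Exc_t+\Fee_t$.
Sum over $t$ and use $P_{n+1}\ge0$.
\end{proof}

\section{Proof Outline}
We first prove the two lower bounds in full. We then bound the terms of Lemma~\ref{deco}, with details in the appendix, and deduce Theorem~\ref{upper}.

For the lower bounds we may assume that the policy is symmetric. To see this, let it first relabel the arms by a uniformly random permutation. Its regret becomes an average over relabelings. So it keeps every upper bound that depends only on the gaps, and a lower bound for it holds for the original policy under some relabeling.

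We use the following standard inequality \citep{garivier}. Let $\P$ and $\P'$ correspond to Bernoulli instances with means $\nu$ and $\nu'$. Let $T_i(t)$ count the plays of arm $i$ in the first $t$ rounds. If an event $E$ is determined by these rounds and the policy's internal randomness, then
\begin{equation}\label{change}
\kl(\P(E),\P'(E))\le\sum_i\E[T_i(t)]\,\kl(\nu_i,\nu_i').
\end{equation}
The binary relative entropy satisfies $\kl(x,y)\ge\max\{2(x-y)^2,\ x\log(1/y)-\log2\}$. It also satisfies $\kl(x,y)\le\frac{16}3(x-y)^2$ for $y\in[\frac14,\frac34]$.

\subsection{Proof for Theorem \ref{additive}}\label{secadd}
Give mean $1/2$ to all optimal arms and mean $1/2+\delta_j$ to arm $m+j$. Fix a round $t$. Let $R$ be its expected regret and $q_l=\P(l\notin A_t)$. Call $j\le m\wedge d'$ \emph{open} if $t-1\le\tau_j/(1200\delta_j^2)$.

Suppose that $j$ is open and $q_{m+j}\ge0.9$. For $l<m+j$, exchange the means of arms $l$ and $m+j$. By symmetry, arm $m+j$ is now dropped with probability $q_l$. So \eq{change} gives
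\[
\kl(q_{m+j},q_l)\le11(t-1)\delta_j^2<\tau_j/100.
\]
On the other hand, $q^\circ=\frac{3j}{2(m+j)}\le\frac34$ satisfies
$\kl(0.9,q^\circ)\ge\max\{0.045,\ 0.9\tau_j-2\}\ge\tau_j/100$.
Therefore $q_l\ge q^\circ$ for all $l\le m+j$. In expectation, at least $3j/2$ of the first $m+j$ arms are dropped, and so at least $j/2$ of the later arms are played. This gives $R\ge j\delta_j/2\ge\frac12\sum_{l\le j}\delta_l$.

Apply this to the largest such $j$, if there is one. Every remaining open index $l$ has $q_{m+l}<0.9$, so the gaps of these indices sum to at most $10R$. Hence $\sum_{j\text{ open}}\delta_j\le12R$. Each $j$ is open in at least $n\wedge\tau_j/(1200\delta_j^2)$ rounds, and summing over $t$ finishes the proof.\qed

\subsection{Proof for Theorem \ref{optimal}}\label{secopt}
The logarithmic part of $\Psi_n$ comes from a second instance.

\begin{Lem}\label{levels}
Let $0<\delta_1\le\dots\le\delta_{d'}\le1/16$ and $\theta\ge n^{-1/2}$. Suppose that a policy has $\Reg_n\le mn\theta$ on every Bernoulli instance whose gaps $\delta'$ satisfy $\delta'_{j+1}\ge\delta_j$ for all $j<d'$. Then on some Bernoulli instance with gaps $\delta$,
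\[
\Reg_n\ge c\sum_{j=1}^{d'}\frac1{\delta_j}\log_+\frac{\delta_j}{64\theta}.
\]
\end{Lem}
\begin{proof}
For each integer $s\ge1$ with $4^s\theta\le1/4$, give mean $1/2-4^s\theta$ to $m_s=\lfloor m2^{-s}\rfloor$ optimal arms. This uses fewer than $m$ arms. Give mean $1/2$ to the other optimal arms and mean $1/2+\delta_j$ to arm $m+j$. The gaps of this instance are $\delta$.

Fix $j$ with $\delta_j>64\theta$. Let $i=m+j$, and choose $s$ with $4^{s-1}\theta<\delta_j\le4^s\theta$. Let $\P'$ be the instance in which the mean of arm $i$ is lowered to $1/2-4^s\theta$. Its gaps satisfy $\delta'_{l+1}\ge\delta_l$, so its regret is at most $mn\theta$.

Under $\P'$, at most $m$ arms have mean below $1/2$, and $m+1$ arms have mean at most $1/2$. So the regret of a round is at least the sum of $(1/2-\nu'_l)^+$ over the dropped arms $l$. Arm $i$ is one of $m_s+1\ge m2^{-s}$ identical arms, which the policy treats alike. Hence
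\[
m2^{-s}\cdot4^s\theta\cdot\E'[n-T_i(n)]\le mn\theta,
\qquad\text{and so}\qquad \P'(T_i(n)\le n/2)\le2^{1-s}.
\]
If $\P(T_i(n)\le n/2)\ge1/2$, then \eq{change} gives
\[
\tfrac{16}{3}(5\delta_j)^2\,\E T_i(n)\ge\frac{s-3}2\log2\ge\frac14\log\frac{\delta_j}{64\theta}.
\]
Otherwise $\delta_j^2\,\E T_i(n)\ge n\delta_j^2/4\ge(\delta_j/\theta)^2/4$. In both cases $\delta_j\E T_i(n)\ge c\,\delta_j^{-1}\log(\delta_j/(64\theta))$. Sum over $j$.
\end{proof}

\begin{Rema}
Taking $\theta=B\sqrt{d/(mn)}$ shows that any policy with worst-case regret at most $B\sqrt{nmd}$, $B\ge1$, has regret at least $c\sum_i\Delta_i^{-1}\log_+\big(mn\Delta_i^2/(2^{12}B^2d)\big)$ on some instance with the given gaps. This applies to every BOBW policy with the optimal adversarial rate.
\end{Rema}

Now consider the policy of Theorem~\ref{optimal}. For a fixed gap, $\alpha_j$ and $\gamma_j$ are nonincreasing in $j$. By Lemma~\ref{shape}, every instance with $\delta'_{j+1}\ge\delta_j$ therefore has $\Psi'_n\le2\sqrt{mn}+C\Psi_n$. So Lemma~\ref{levels} applies with
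\[
\theta=CB\Big(\frac1{\sqrt n}+\frac{\Psi_n}{mn}\Big).
\]
Let $J=\Psi_n^2/(256mn)$. Since $\psi_j(n)\le2\sqrt{mn/j}$, the indices $j\le J$ contribute at most $4\sqrt{mnJ}=\Psi_n/4$ to $\Psi_n$. Hence the set $\mathcal J$ of indices $j>J$ that satisfy \eq{detectable} carries at least $\Psi_n/4$.

For $j\in\mathcal J$ we have $\Psi_n\le16\sqrt{mnj}$, so $\theta\le CB\sqrt{\omega_j/n}$. Also $z_j=\delta_j\sqrt{n/\omega_j}\ge\sqrt{C_0}B^2$, because $\tau_j\ge\omega_j$. If $C_0$ is large enough, then
\[
\frac{\delta_j}{64\theta}\ge\frac{z_j}{CB}\ge\sqrt{1+z_j}.
\]
Thus Lemma~\ref{levels} gives an instance with regret at least $c\sum_{j\in\mathcal J}\gamma_j(n)$. Theorem~\ref{additive} gives one with regret at least $c\sum_{j\in\mathcal J}\alpha_j(n)$, since $n\delta_j^2\ge\tau_j$ on $\mathcal J$. Both instances have gaps $\delta$, and one of them has regret at least $c\Psi_n$.\qed

\subsection{Stability, Excess and Fee Terms}
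Put $X_n=\sum_{t\le n}\E\big[\eta_t\sum_{i>m}\sqrt{w_{t,i}}+\varepsilon_tQ_t\big]$. This quantity is self-bounding. Indeed, $\Reg_n\ge\sum_{t\le n}\sum_{i>m}\Delta_i\E w_{t,i}$, so Lemma~\ref{sums} gives, for every $B\ge1$,
\begin{equation}\label{selfbound}
BX_n\le\Reg_n+C_B\Psi_n,
\end{equation}
where $C_B$ depends only on $B$.

The stability term, which also includes the penalty from the changing learning rate, depends on the optimal arms only through $Q_t$ and $|U_t|$. The proof is in Appendix~\ref{appstab}.
\begin{Lem}\label{stab}
For $t\ge t_1$,
$\Stab_t\le C\big(\eta_t\sum_{i>m}\sqrt{w_{t,i}}+\varepsilon_tQ_t+\eta_t(|U_t|-1)/\Lambda_t^4+\eta_t^9\big)$.
\end{Lem}

FTPL drops an arm outside $U_t$ only when some suboptimal arm has an unusually small perturbed loss. Appendix~\ref{appexc} turns this into the following bound.
\begin{Lem}\label{exc}
$\sum_{t=t_1}^n\E\,\Exc_t\le C\Psi_n$.
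\end{Lem}

At most $2Q_t$ optimal arms have $w_{t,j}<1/2$, so few of the martingales $N_{t,j}$ move in any one round. This keeps the fees and the set $U_t$ small. The last two lemmas are proved in Appendix~\ref{appfee}.
\begin{Lem}\label{fee}
$\sum_{t=t_1}^n\E\,\Fee_t\le C(X_n+\Psi_n)$. Moreover, $\E|U_t|-1\le C\Lambda_t^2\kappa_t(1+X_t/\Psi_t)$ for $t\ge t_1$.
\end{Lem}
\begin{Lem}\label{initial}
$\Reg_t\le C\Psi_t$ for $t<t_1$. Both $\E P_{t_1}$ and $\sum_{j\le m}\E N_{t_1,j}^+$ are at most $C\Psi_{t_1}$.
\end{Lem}

\subsection{Proof for Theorem \ref{upper}}\label{secupper}
Insert Lemmas~\ref{stab}--\ref{initial} into Lemma~\ref{deco}. We have $\Psi_n\ge1$ by Lemma~\ref{shape}, and $\sum_{t\le n}\eta_t\kappa_t/\Lambda_t^2\le C\Psi_n$ by Lemma~\ref{sums}. So there is an absolute constant $C_2\ge1$ such that, for all $n$,
\[
\Reg_n\le C_2\Psi_n\Big(1+\max_{t\le n}\frac{X_t}{\Psi_t}\Big).
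\]
Let $\Gamma=\max_{t\le n}\Reg_t/\Psi_t$, which is finite. Using \eq{selfbound} with $B=2C_2$ gives $\Gamma\le C_2+\Gamma/2+C_B/2$, so $\Gamma\le C$. Finally, $\psi_j(n)\le\delta_j^{-1}\log(e+mn\delta_j^2/j)$ by Lemma~\ref{shape}, which gives \eq{twoterm}.\qed

\section{Concluding Remarks}
We have identified the optimal gap-dependent regret bound for $m$-set semi-bandits at finite horizons, and shown that Fr\'echet FTPL attains it without any tuning. The polynomial additive terms in earlier bounds came from the analysis rather than from the policy.

Our notion of optimality concerns bounds stated in terms of $n$, $m$ and the suboptimality gaps, as \eq{zhanbound} is. Smaller bounds may be possible if they also use the variances or the means of the optimal arms. Theorem~\ref{upper} relies on stochastic losses and says nothing about adversarial regret for $m>d/2$. It would also be interesting to find the analogue of $\Psi_n$ for general matroids.

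\appendix
\section{Important Facts}
This section collects the deterministic estimates.

\begin{Lem}\label{shape}
\begin{enumerate}[(i)]
\item $\psi_j(n)$ is nonincreasing in $\delta_j$ and nondecreasing in $n$, while $\psi_j(n)/\sqrt n$ is nonincreasing in $n$. Also $\psi_j(n)\le2\sqrt{mn/j}$ and $\psi_j(n)\le\delta_j^{-1}\log(e+mn\delta_j^2/j)$.
\item $c\psi_j(n)\le\alpha_j(n)+\gamma_j(n)\le C\psi_j(n)$.
\item $\psi_j(n)\ge\sqrt{n/\omega_j}\wedge\delta_j^{-1}$, and hence $\Psi_n\ge j\big(\sqrt{n/\omega_j}\wedge\delta_j^{-1}\big)$ for every $j$.
\end{enumerate}
\end{Lem}
\begin{proof}
We have $\psi_j(n)=\sqrt{mn/j}\,\log(e+x)/\sqrt x$ with $x=(m/j)(n\delta_j^2\vee\tau_j)\ge1$, and $\log(e+x)/\sqrt x$ is decreasing. This gives (i), apart from monotonicity in $n$, which is clear from \eq{psi}.

Suppose $n\delta_j^2\le\tau_j$. For $j\le m$, the inequalities $\tau\le\log(e+\tau e^{\tau-1})\le2\tau$ for $\tau\ge1$ give $\sqrt{n\tau_j}\le\psi_j\le2\sqrt{n\tau_j}$. Here $\alpha_j=\sqrt{n\tau_j}$ and $\gamma_j\le\sqrt n$. For $j>m$, we have $\psi_j=\log(e+1)\sqrt{n/\omega_j}$, and $\gamma_j$ has the same order.

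Suppose $n\delta_j^2>\tau_j$. Then $\delta_j\psi_j=\log(e+mn\delta_j^2/j)\ge1$. Since $n\delta_j^2\ge\omega_j$, this is within constant factors of $\tau_j\1_{\{j\le m\}}+\log(1+\delta_j\sqrt{n/\omega_j})$. The two cases prove (ii) and (iii).
\end{proof}

\begin{Lem}\label{sums}
\begin{enumerate}[(i)]
\item If $t$ is late, then $\sum_j(\delta_j+\eta_t)^{-1}\le\Psi_t$.
\item $\displaystyle\sum_{t\le n,\ t\text{ late}}\ \sum_j\Big[\frac1{t(\delta_j+\eta_t)}+\varepsilon_t\Big(1\wedge\frac{\varepsilon_t}{\delta_j}\Big)^2\Big]\le C\Psi_n$.
\item For $B\ge1$,
$\sum_{t\le n}\max_u\sum_j\big(B\eta_t\sqrt{u_j}+B\varepsilon_tu_j-\delta_ju_j\big)\le C_B\Psi_n$,
where the maximum is over $u\in[0,1]^{d'}$ with $\sum_ju_j\le m$.
\item $\sum_{t\le n}\eta_t\kappa_t/\Lambda_t^2\le C\Psi_n$.
\end{enumerate}
\end{Lem}
\begin{proof}
(i) Let $t$ be late and $j>m$. Lemma~\ref{shape}(iii) gives $m\sqrt t>\sqrt{tmj}\wedge(j/\delta_j)$, so
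\begin{equation}\label{late}
\delta_j\sqrt t>\omega_j.
\end{equation}
By Lemma~\ref{shape}(iii) again, $\psi_j(t)\ge\sqrt t\wedge\delta_j^{-1}$ for all $j\in[d']$. This proves (i).

(ii) We may assume that $n$ is late. First,
$\sum_{t\le n}\frac1{t(\delta_j+\eta_t)}\le\frac2{\delta_j}\log(1+\delta_j\sqrt n)\le4\gamma_j(n)$,
where for $j>m$ we used $\delta_j\sqrt n\le n\delta_j^2/\omega_j$ from \eq{late}.

Next, let $\tau=\tau_{j\wedge m}$ and $y=t\delta_j^2/\tau$. Lemma~\ref{shape}(iii) gives $\kappa_t\ge(j\wedge m)/(1+\delta_j\sqrt t)$. Since $\log(1+z)\le\sqrt z$,
\[
\Lambda_t\le\tau+\log(1+\delta_j\sqrt t)\le2\tau(1\vee y)^{1/4}.
\]
So the second summand is at most $\sqrt{2\tau/t}$ when $y\le1$, and at most $C\delta_jy^{-9/8}$ when $y>1$. Its sum over $t\le n$ is at most $C(\sqrt{n\tau}\wedge\tau/\delta_j)$. This equals $C\alpha_j(n)$ for $j\le m$. For $j>m$ it is at most $C\psi_j(n)$ by the proof of (i).

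(iii) In a late round, $B\varepsilon_tu_j-\delta_ju_j/2\le B\varepsilon_t\1_{\{\delta_j\le2B\varepsilon_t\}}$, which (ii) covers. In the other rounds, $\varepsilon_tu_j\le\eta_t\sqrt{u_j}$. It remains to bound $\sum_j(2B\eta_t\sqrt{u_j}-\delta_ju_j/2)$.

Let $e_{t,j}=(t\delta_j+\sqrt{t\omega_j})^{-1}$. Let $J$ be the largest index with $\delta_J\le\eta_t\sqrt{\omega_J}$, or $0$ if there is none. A term with $j>J$ is at most $2B^2/(t\delta_j)\le4B^2e_{t,j}$. For the other terms,
\[
\eta_t\sum_{j\le J}\sqrt{u_j}\le\eta_t\big(J\wedge\sqrt{mJ}\big)\le2Je_{t,J}\le2\sum_{j\le J}e_{t,j}.
\]
Finally, $\sum_{t\le n}e_{t,j}\le2\gamma_j(n)$ by comparison with an integral.

(iv) The sequence $G_t=\sqrt t\kappa_t\le\Psi_t$ is nondecreasing, and
\[
\frac1{4t}\le\frac12\log\frac{t+1}t=\log\frac{G_{t+1}}{G_t}+\Lambda_{t+1}-\Lambda_t.
\]
Multiply by $G_t/\Lambda_t^2$ and use $\Lambda_{t+1}\le2\Lambda_t$. For $t\le n$ this gives
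$\eta_t\kappa_t/(4\Lambda_t^2)\le G_{t+1}-G_t+2G_n(\Lambda_t^{-1}-\Lambda_{t+1}^{-1})$.
The sum is at most $G_{n+1}+2G_n\le4\Psi_n$.
\end{proof}

\section{Stability Term}\label{appstab}
In the next two lemmas, $\lambda$ is a fixed vector, $r$ has i.i.d.\ Fr\'echet entries, and arm $l$ has value $v_l=\lambda_l-r_l$. One arm \emph{beats} another if its value is smaller.

\begin{Lem}\label{rank}
Suppose that at least $\rho$ arms $l$, including $i$, have $\lambda_l\le\lambda_i$. For an integer $a\ge1$, let $E$ be the event that fewer than $a$ arms beat $i$. Then $\E[(r_i\vee1)^{-1}\mid E]\le C\sqrt{a/\rho}$.
\end{Lem}
\begin{proof}
We may assume that $y_0=\sqrt{\rho/a}\ge2$. The function $G(y)=\P(E\mid r_i=y)$ is nondecreasing, so $\P(E)\ge G(y_0)/(2y_0^2)$.

Let $1\le y\le y_0/2$. Condition on the set of arms that would beat $i$ if $r_i=y_0$, and suppose that it has fewer than $a$ elements. At least $\rho-a\ge\rho/2$ other arms $l$ have $h=\lambda_i-\lambda_l\ge0$. Independently of each other, they also fail to beat $i$ at $r_i=y$ with conditional probability
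\[
\frac{F(y-h)}{F(y_0-h)}\le\frac{F(y)}{F(y_0)}\le e^{-3/(4y^2)}\le1-\frac1{2y^2},
\]
where we used the concavity of $\log F$. The number $W$ of them that do beat $i$ therefore satisfies $\P(W<a)\le e\,\E e^{-W/a}\le e\exp(-y_0^2/(8y^2))$.

It follows that $G(y)\le CG(y_0)((y\vee1)/y_0)^4$ for all $y\le y_0/2$. By \eq{frechet},
\[
\E[(r_i\vee1)^{-1};E,\ r_i\le y_0/2]\le CG(y_0)y_0^{-3}\le C\P(E)/y_0.
\]
The event $r_i>y_0/2$ contributes at most $2\P(E)/y_0$.
\end{proof}

\begin{Lem}\label{ratio}
For any $\lambda\in\R^d$, let $A$ be the set of the $m$ arms with the smallest values. Put $w_i=\P(i\in A)$ and $\vartheta_i=\E[(r_i\vee1)^{-1}\mid i\in A]$. Then
$\sum_{i>m}\vartheta_i\le C\sum_{i>m}\sqrt{w_i}$.
\end{Lem}
\begin{proof}
Let $\mu$ be a median of the $m$-th smallest value, and let $x_i=\lambda_i-\mu$. With probability at least $1/2$, fewer than $m$ arms other than $i$ lie below $\mu$. This event is independent of $r_i$, so
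\begin{equation}\label{median}
w_i\ge\bar F(x_i)/2\ge p(x_i)/4.
\end{equation}
Also, $x_i>2$ implies $1-w_i\ge1/2-\bar F(x_i)\ge1/4$. By \eq{median}, the arms with $x_i<4$ satisfy $\vartheta_i\le1\le8\sqrt{w_i}$.

For $x\in\{4,8,16,\dots\}$, let
\[
I_x=\{i:x\le x_i<2x\},\quad O_x=\{l:x_l>x/2\},\quad W_x=\sum_{l\in O_x}x_l^{-2},\quad a=m-(d-|O_x|).
\]
With probability at least $1/2$, at least $a$ arms of $O_x$ have value at most $\mu$. Markov's inequality gives $a\le2W_x$. We also have $|I_x|\le4x^2W_x$.

For $i\in I_x$, let $E_i$ be the event that fewer than $a$ arms of $O_x$ beat $i$. It is empty if $a\le0$, and it always implies $i\in A$. Conversely, if $r_i\le x/2$, then every arm outside $O_x$ beats $i$, so $i\in A$ implies $E_i$. Apply Lemma~\ref{rank} within $O_x$. We get $\vartheta_i\le2/x+C\sqrt{a^+/\rho_i}$, where the $\rho_i$ are the distinct ranks of the $\lambda_i$ in $O_x$. Hence
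\[
\sum_{i\in I_x}\vartheta_i\le\frac{2|I_x|}x+C\sqrt{a^+|I_x|}\le CxW_x.
\]
Summing over $x$,
\[
\sum_xxW_x\le\sum_{l:x_l>2}\frac4{x_l}\le8\sum_{l>m}\sqrt{w_l}+8\sum_{l\le m}(1-w_l)\le16\sum_{l>m}\sqrt{w_l}.\qedhere
\]
\end{proof}

\subsection{Proof for Lemma \ref{stab}}
Write $U=U_t$, $\eta=\eta_t$, $\hat\ell=\hat\ell_t$ and $\tilde w=\E_tA_t^U$. On the arms $U'=U\cup\{m+1,\dots,d\}$, the action $A_t^U$ picks the $|U|$ smallest perturbed losses. Every arm picked in this way is also in $A_t$. Thus $\tilde w_i\le w_{t,i}$ for $i\in U'$, and $\sum_{j\in U}(1-\tilde w_j)=\sum_{i>m}\tilde w_i\le Q_t$.

For any event $E$, $\E[r_i;E]\le\int_0^\infty(\P(E)\wedge y^{-2})\,dy=2\sqrt{\P(E)}$. Since $r\ge0$, it follows that
\[
\Phi_t^U(\hat L_t)-\Phi_{t-1}^U(\hat L_t)\le(\sqrt t-\sqrt{t-1})\,\E_t\agp{A_t^U-a_\star,r_t}\le2\eta\sum_{i>m}\sqrt{w_{t,i}}.
\]
Let $\tilde w'$ be the mean of the maximizer in $\Phi_t^U(\hat L_{t+1})$. By convexity,
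\[
\Phi_t^U(\hat L_{t+1})-\Phi_t^U(\hat L_t)\le\agp{a_\star-\tilde w,\hat\ell}+\sum_{i\in U'}\hat\ell_i(\tilde w_i-\tilde w_i').
\]
The expectation of the first term cancels the last term of $\Stab_t$. For the sum, let $z_i$ be the level that $r_i$ must exceed for arm $i$ to be picked at $\hat L_t$. It is a function of the other perturbations, and $\tilde w_i=\E_r\bar F(z_i)$. Raising the losses of other arms can only help arm $i$, so $\tilde w'_i\ge\E_r\bar F(z_i+\eta\hat\ell_i)$.

\emph{Suboptimal arms, and arms of $U$ with $\tilde w_i<1/2$.} For $h\ge0$, \eq{frechet} gives
\[
\bar F(z)-\bar F(z+h)\le2h(z\vee1)^{-3}\le Ch\,\E[(r_i\vee1)^{-1};r_i>z].
\]
So the $i$-th term is at most $C\eta\hat\ell_i^2\tilde w_i\vartheta_i$, with $\vartheta_i\le1$ defined for the problem on $U'$. Its expectation is at most $C\eta\vartheta_i$. At most $2Q_t$ arms of $U$ have $\tilde w_i<1/2$. By Lemma~\ref{ratio} applied on $U'$, all these terms total at most $C\eta\sum_{i>m}\sqrt{w_{t,i}}$.

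\emph{Arms of $U$ with $\tilde w_j\ge1/2$.} Here $w_{t,j}\ge1/2$, so $\E_t\hat\ell_j^{10}\le C$. The function $F(z)^{1/9}=F(3z)$ is Lipschitz, so $F(z+h)-F(z)\le C(hF(z)^{8/9}+h^9)$. By Jensen's inequality, the $j$-th term has expectation at most $C(\eta(1-\tilde w_j)^{8/9}+\eta^9)$. By H\"older's inequality, these terms total at most $C(\eta Q_t^{8/9}|U|^{1/9}+\eta^9|U|)$. To finish, use
\[
Q_t^{8/9}|U|^{1/9}\le Q_t^{8/9}+\big(\sqrt{\Lambda_t}\,Q_t\big)^{8/9}\Big(\frac{|U|-1}{\Lambda_t^4}\Big)^{1/9}
\le\sqrt{Q_t}+2\sqrt{\Lambda_t}\,Q_t+\frac{|U|-1}{\Lambda_t^4},
\]
together with $\sqrt{Q_t}\le\sum_{i>m}\sqrt{w_{t,i}}$ and $\eta^9\le\eta/\Lambda_t^4$.\qed

\section{Depth of the Selection Threshold}\label{appdepth}
We choose $C_1$ large enough for the next two lemmas. The other constants in their proofs do not depend on it. Let $M^*_{t,i}=\max_{s\le t+1}|M_{s,i}|$.

\begin{Lem}\label{mtail}
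For $t\ge t_1$ and $y\ge1$, $\P(M^*_{t,i}>y\beta_t)\le e^{-3y\Lambda_t}$.
\end{Lem}
\begin{proof}
The increments of $M_{\cdot,i}$ are centered, and their absolute values are conditionally dominated by a geometric variable of mean $2$. So their conditional moment generating function is at most $e^{C\theta^2}$ for $|\theta|\le1/2$. Apply the maximal inequality for nonnegative supermartingales with $\theta=\pm\varepsilon_t/2$. It bounds the probability by $2\exp(C\Lambda_t-C_1y\Lambda_t/2)$.
\end{proof}

For the rest of this section and in Appendix~\ref{appexc}, fix a late round $t\ge t_1$. Let $k=k_t$, $I=\{m-k+1,\dots,d\}$ and $\nu_*=\nu_{m-k+1}$. For $s\le t$ and $i\in[d]$, put
\[
Z_{s,i}=\hat L_{s,i}-(s-1)\nu_*,\qquad v_{s,i}=Z_{s,i}-\sqrt s\,r_{s,i},\qquad g_i=\nu_i-\nu_*.
\]
Then $g_i\ge0$ on $I$, and $g_i\ge\Delta_i$ for $i>m$. Let $\Theta$ be the $k$-th smallest of the values $v_{t,i}$ with $i\in I$.

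\begin{Lem}\label{depth}
There are variables $D_s\ge0$ for $s\le t$, each determined before round $s$, such that:
\begin{enumerate}[(a)]
\item $w_{s,i}\ge\frac12\bar F(\eta_s(Z_{s,i}+D_s))$ for all $i\in[d]$;
\item $\E_t(-\Theta)^+\le D_t$;
\item $D^*=\max_{s\le t}D_s$ satisfies $\P(D^*>y\beta_t)\le e^{-3y\Lambda_t}$ for $y\ge1$.
\end{enumerate}
\end{Lem}
\begin{proof}
We use the Tsallis potential as a Lyapunov function. Let
$h_s(x)=\max_{u\in[0,1]}(2\sqrt{su}-ux)=\int_x^\infty p(\eta_sy)\,dy$ and
\[
H_s(z)=\max_{u\in[0,1]^I,\ \sum u_i\le k/2}\ \sum_{i\in I}(2\sqrt{su_i}-u_iz_i)
=\min_{D\ge0}\Big\{\frac{kD}2+\sum_{i\in I}h_s(z_i+D)\Big\}.
\]
The second equality is Lagrange duality. At $z=Z_s$, let $D^\circ$ be a minimizer. The maximizer is then $u_i=p(\eta_s(Z_{s,i}+D^\circ))$. Set $D_s=2H_s(Z_s)/k\ge D^\circ$.

(a) The expected number of $l\in I$ with $v_{s,l}<-D^\circ$ is at most $\sum u_l\le k/2$. With probability at least $1/2$, at most $k-1$ arms of $I\setminus\{i\}$ lie below $-D^\circ$, and hence at most $m-1$ arms other than $i$ do. On this event, which is independent of $r_{s,i}$, arm $i$ is played if $v_{s,i}<-D^\circ$. This proves (a), and also $w_{s,i}\ge u_i/4$ for $i\in I$.

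(b) For $s=t$ we have $k(-\Theta)^+\le kD^\circ+\sum_{i\in I}(-v_{t,i}-D^\circ)^+$. Since $\E(\sqrt t\,r_i-x)^+\le h_t(x)$, the expectation is at most $2H_t(Z_t)$.

(c) Let $V_s=H_{s-1}(Z_s)$, so that $V_1=0$. In round $s$, write
\[
\Sigma=\sum_{i\in I}\sqrt{u_i},\quad G=\sum_{i>m}u_i\Delta_i,\quad\zeta_i=\hat\ell_{s,i}-\nu_*,\quad R=H_s(Z_s+\zeta)-H_s(Z_s).
\]
Then $H_s(Z_s)\le V_s+2\eta_s\Sigma$ and $V_{s+1}=H_s(Z_s)+R$.

We first bound the mean of $R$. We have $\zeta_i\ge-1$ and $\E_s\zeta_i^2\le3/w_{s,i}\le12/u_i$. Also $h_s''\le16\eta_su_i^{3/2}$ on $[Z_{s,i}+D^\circ-1,\infty)$. Using $D^\circ$ in the minimum, Taylor's formula gives
\[
\E_sR\le96\eta_s\Sigma-G.
\]
Next we bound its second moment. The formula with the maximum gives $-\agp{u,\hat\ell_s}\le R\le k/2$. By Minkowski's inequality, $\E_s\agp{u,\hat\ell_s}^2\le8\Sigma^2$. By Cauchy--Schwarz, Lemma~\ref{sums}(i) and $\eta_t\Psi_t=\kappa_t\le k$,
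\[
\Big(\sum_{i>m}\sqrt{u_i}\Big)^2\le(G+k\eta_t)\sum_{i>m}\frac1{\Delta_i+\eta_t}\le\Psi_tG+k^2.
\]
Therefore $\E_sR^2\le33k^2+16\Psi_tG$.

Take $\theta=\varepsilon_t/(32k)$, so that $\theta R\le1$ and $16\theta\Psi_t\le1/2$. By Lemma~\ref{sums}(iii), there are deterministic $b_s\ge0$ with
\[
98\eta_s\Sigma-G/2\le b_s,\qquad\sum_{s\le t}b_s\le C(k\sqrt t+\Psi_t)\le Ck\sqrt t.
\]
Since $e^x\le1+x+x^2$ for $x\le1$, we obtain
$\E_se^{\theta V_{s+1}}\le\exp(\theta V_s+\theta b_s+33\theta^2k^2)$.
Moreover $G\le k$, so $H_s(Z_s)\le V_s+b_s+k$. The maximal inequality now gives, for $x\ge0$,
\[
\P(D^*>C\sqrt t+x)\le\exp(33\theta^2k^2t-\theta kx/2)\le\exp(\Lambda_t-\varepsilon_tx/64).
\]
This implies (c) when $C_1$ is large.
\end{proof}

\begin{Lem}\label{floor}
Let $W_i=D^*+1+2M^*_{t,i}$. Then $\E W_i^8\le C\beta_t^8$. If $i\in I$, then $Z_{s,i}\ge-W_i$ for all $s\le t$. If $i\notin I$, then $N_{t,i}\ge-W_i$.
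\end{Lem}
\begin{proof}
The moment bound follows from Lemmas~\ref{mtail} and~\ref{depth}(c). Let $s'$ be the last round before $s$ with $w_{s',i}<1/2$. If there is none, then $N_{s,i}=0$ and both claims are clear. Otherwise $Z_{s',i}>-D^*$ by Lemma~\ref{depth}(a). For $i\in I$,
\[
Z_{s,i}\ge Z_{s',i}-1+M_{s,i}-M_{s'+1,i}\ge-W_i.
\]
For $i\notin I$ we have $Y_{s',i}\ge Z_{s',i}$, so $N_{s,i}=N_{s'+1,i}\ge Y_{s',i}-M_{s',i}-1\ge-W_i$.
\end{proof}

\section{Excess Term}\label{appexc}
We keep the notation of Appendix~\ref{appdepth}, and write $\beta=\beta_t$, $\varepsilon=\varepsilon_t$ and $v_i=v_{t,i}$.

\begin{Lem}\label{away}
For $i>m$ with $g_i>0$ and $x\ge\beta$, $\P(Z_{t,i}\le x)\le C(x/(g_it))^4$.
\end{Lem}
\begin{proof}
Write $g=g_i$. Assume $x\le gt$, as otherwise there is nothing to prove, and put $y=\sqrt{xgt}\ge x$. Let $E_s$ be the event that $D_{s'}\le y$ and $Z_{s',i}\ge-y$ for all $s'\le s$. Put $S_s=Z_{s,i}+2y$ and $a_s=\E[(y/S_s)^8;E_s]\le1$.

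On $E_s$ we have $S_s\ge y\ge2\sqrt t$, and Lemma~\ref{depth}(a) gives $1/w_{s,i}\le4S_s^2/s$. So the increment of $S_s$ is at least $-1\ge-S_s/2$, has mean $g$, and has second moment at most $12S_s^2/s$. By Taylor's formula,
\[
\E_s\Big(\frac y{S_{s+1}}\Big)^8\le\Big(\frac y{S_s}\Big)^8\Big(1-\frac{8g}{S_s}+\frac Cs\Big)\quad\text{on }E_s.
\]
The last factor is at most $1-16/s$ unless $S_s\ge cgs$. Hence
$a_{s+1}\le(1-16/s)a_s+(C/s)(y/(gs))^8$.

The numbers $a'_s=a_s(gs/y)^8$ are at most $16^8$ for $s\le16$. For $s\ge16$ they satisfy $a'_{s+1}\le e^{-8/s}a'_s+C/s$. So they are bounded by an absolute constant. By Lemma~\ref{floor},
\[
\P(Z_{t,i}\le y)\le3^8a_t+\P(W_i>y)\le C\Big(\frac y{gt}\Big)^8+C\Big(\frac\beta y\Big)^8\le C\Big(\frac x{gt}\Big)^4.\qedhere
\]
\end{proof}

\subsection{Proof for Lemma \ref{exc}}
If $t$ is not late, then $U_t=[m]$ and $\Exc_t=0$. So let $t$ be late, and put $U=U_t$ and $b=7\beta+D_t$.

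\emph{Arms outside $U$ have small errors.} Let $j\in[m]\setminus U$. Adding $j$ to $U$ allows one more exchange, of $j$ with the best arm outside the current maximizer. That arm is beaten by at least $k$ arms of $I$, so its value is at least $\Theta$. This remains true with noise scale $\sqrt{t-1}$, which only raises the values. The value of $j$ is at most $Z_{t,j}\le Y_{t,j}$. By the minimality of $U$ in \eq{potential} and Lemma~\ref{depth}(b),
\[
2Y_{t,j}-6\beta\le\xi_{t,j}\le\Phi^{U\cup\{j\}}_{t-1}(\hat L_t)-\Phi_{t-1}^U(\hat L_t)\le Y_{t,j}^++D_t.
\]
So $Y_{t,j}\le6\beta+D_t$. Since $g_j\le0$ and $|g_j|\le\beta$, this gives $v_j\le b-t|g_j|$.

\emph{Charging the excess to suboptimal arms.} The set $\mathcal D=A_t^U\setminus A_t$ lies in $[m]\setminus U$. If it is nonempty, then every arm of $A_t$ has $v_i\le b$. The action $A_t$ contains at least $|\mathcal D|=|A_t\setminus A_t^U|$ suboptimal arms, and these have the largest means in $A_t$. Hence
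$\sum_{i\in A_t\setminus A_t^U}g_i\le\sum_{i>m}g_i\1_{\{v_i\le b\}}$.
Now match each $j\in\mathcal D$ with a distinct suboptimal arm $i\in A_t$. Then $v_i\le v_j$, so $t|g_j|\le b-v_i$. Therefore
\[
\agp{A_t-A_t^U,\nu}\le\sum_{i>m}e_i,\qquad\text{where } e_i=g_i\1_{\{v_i\le b\}}+\frac{(b-v_i)^+}t.
\]

\emph{Bounding $\E e_i$.} Write $g=g_i$ and $Z=Z_{t,i}$. We claim that $\pi=\P(Z\le2b)\le C(1\wedge\varepsilon/g)^4$. This is trivial if $gt\le\beta$. Otherwise take $y=\sqrt{\beta gt}$. Then $\pi\le\P(Z\le y)+\P(2b>y)$. The first term is bounded in the last display of the proof of Lemma~\ref{away}, with $x=\beta$. The second is at most $C(\beta/y)^8$. This proves the claim.

Since $Z\ge-W_i$ and $\E r_{t,i}\le2$, Cauchy--Schwarz gives
\[
\E[e_i;Z\le2b]\le g\pi+\frac1t\E[b+W_i+2\sqrt t;\,Z\le2b]\le g\pi+C\varepsilon\sqrt\pi\le C\varepsilon\Big(1\wedge\frac\varepsilon g\Big)^2.
\]
If $Z>2b$, then \eq{frechet} gives $\E_te_i\le4gt/Z^2+2/Z$. By Lemma~\ref{away}, $\E[Z^{-q};Z\ge\beta]\le C(gt\vee\beta)^{-q}$ for $q=1,2$. Hence
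\[
\E[e_i;Z>2b]\le\frac C{gt\vee\beta}\le\frac C{t(g+\eta_t)}.
\]
Both bounds remain valid when $g$ is replaced by $\Delta_i\le g$. Sum over $i$ and $t$ using Lemma~\ref{sums}(ii).\qed

\section{Fee Term and Initial Rounds}\label{appfee}
We repeatedly use the identity $me^{-\Lambda_t}=\kappa_t/e$.

\subsection{Proof for Lemma \ref{initial}}
If $t_1=1$, all the quantities vanish. Otherwise $\Psi_1<m$. Lemma~\ref{shape}(iii) gives $\Psi_1\ge m\wedge d'$, so $d'<m$. With $\tau=\tau_{d'}$, we have $\Lambda_t\le\tau+\frac12\log t$, and thus $t_1\le3\tau$. For $t\le t_1$,
\[
\Psi_t\ge c\sum_j\alpha_j(t)\ge cd'(\sqrt{t\tau}\wedge\tau)\ge cd't.
\]
Hence $\Reg_t\le d't\le C\Psi_t$. Since $\E_s\hat\ell_{s,j}\le1$ and at most $2Q_s$ optimal arms have $w_{s,j}<1/2$,
\[
\sum_{j\le m}\E N^+_{t_1,j}\le\sum_{s<t_1}2\E Q_s\le2d't_1\le C\Psi_{t_1}.
\]
Finally, let $t=t_1$ and take $U=[m]$ in \eq{potential}. An action drops at most $d'$ optimal arms, and $\hat L_t\ge0$. Therefore
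\[
P_t\le2d'\sqrt t+d'(t+\beta_t)+\sum_{j\le m}\big(N_{t,j}^++(M_{t,j}-\beta_t)^+\big).
\]
Here $\beta_t\le C_1t$. By Lemma~\ref{mtail}, the terms with $M$ have total expectation at most $Cm\beta_te^{-3\Lambda_t}\le C\sqrt t\kappa_t\le C\Psi_t$.\qed

\subsection{Proof for Lemma \ref{fee}}
If $k_t=m$, then $\Fee_t=0$ and $|U_t|-1\le\kappa_t\Lambda_t$. So consider $t\ge t_1$ with $k_t<m$; such a round is late. Write $\beta=\beta_t$ and $\chi=\chi_\beta$. The remainder $\chi(x+\zeta)-\chi(x)-\chi'(x)\zeta$ lies in $[0,\zeta^2/\beta]$. It vanishes if $x$ and $x+\zeta$ are both at most $0$, or both at least $\beta$.

\emph{One-step bounds.} Let $j\le m-k_t$ and $\theta\in\{0,\beta\}$. The conditional mean increment of $\chi(N_{t,j}-\theta)$ is nonnegative and at most $2/(\beta w_{t,j})$. It vanishes unless $w_{t,j}<1/2$ and $N_{t,j}\le3\beta$. In that case $Z_{t,j}\le3\beta+M^*_{t,j}$, and Lemma~\ref{depth}(a) gives
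\[
\frac1{w_{t,j}}\le\frac{4(3\beta+M^*_{t,j}+D_t)^2}t
\le\frac Ct\Big(\beta^2+(M^*_{t,j})^2\1_{\{M^*_{t,j}>\beta\}}+D_t^2\1_{\{D_t>\beta\}}\Big).
\]
At most $2Q_t$ optimal arms have $w_{t,j}<1/2$. By Lemmas~\ref{mtail} and~\ref{depth}(c),
\begin{equation}\label{nstep}
\sum_{j\le m-k_t}\E\big[\chi(N_{t+1,j}-\theta)-\chi(N_{t,j}-\theta)\big]
\le C\varepsilon_t\big(\E Q_t+me^{-3\Lambda_t}\big)
\le C\varepsilon_t\E Q_t+\frac{C\eta_t\kappa_t}{\Lambda_t^2}.
\end{equation}
The remainder for $\chi(M_{t,j}-\beta)$ vanishes unless $M^*_{t,j}>\beta$. The increments of $M$ have bounded fourth moments. By Cauchy--Schwarz, these remainders have total expectation at most $Cme^{-3\Lambda_t/2}/\beta\le C\eta_t\kappa_t/\Lambda_t^2$.

All remainders are nonnegative, so these bounds also cover the subset $[m]\setminus U_t$. Replacing $\beta_t$ by $\beta_{t+1}$ only lowers the fees. The first claim now follows from Lemma~\ref{sums}(iv).

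\emph{The size of $U_t$.} The function $\Phi^U_{t-1}$ is nondecreasing in $U$, and $U_t$ has least size. So every $j\in U_t$ with $j\le m-k_t$ has $\xi_{t,j}>0$, which means $N_{t,j}>\beta$ or $M_{t,j}>\beta$. Therefore
\begin{equation}\label{size}
\E|U_t|\le k_t+me^{-3\Lambda_t}+\frac1\beta\sum_{j\le m-k_t}\E\chi(N_{t,j}).
\end{equation}
For $j\le m-k_t$, let $s_j\in[t_1,t]$ be the first round $s\ge t_1$ with $j\le m-k_s$. Telescope from $s_j$ to $t$, using \eq{nstep} with $\theta=0$. This gives
\[
\sum_{j\le m-k_t}\E\chi(N_{t,j})\le2\sum_{j\le m-k_t}\E N^+_{s_j,j}+C(X_t+\Psi_t).
\]
By Lemma~\ref{initial}, the arms with $s_j=t_1$ contribute at most $C\Psi_t$.

Suppose $s_j>t_1$, and put $s=s_j-1$ and $l=m-j+1$. Since $N_{s_j,j}$ has mean zero, its positive and negative parts have the same mean. Lemma~\ref{floor}, applied at round $s_j$, then gives $\E N^+_{s_j,j}\le C\beta_{s_j}\le C\beta_s$. Also $2\le l\le k_s$, so $l/2\le\kappa_s\Lambda_s\le\Lambda_s\Psi_s/\sqrt s$. Hence $\beta_s\le C\Lambda_t^{3/2}\Psi_t/l$. Because $\sum_{k_t<l\le m}1/l\le\Lambda_t$, these arms contribute at most $C\Lambda_t^{5/2}\Psi_t$.

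Insert these bounds into \eq{size}. Since $\Psi_t=\sqrt t\kappa_t$ and $k_t-1\le\kappa_t\Lambda_t$, we obtain $\E|U_t|-1\le C\Lambda_t^2\kappa_t(1+X_t/\Psi_t)$.\qed

\end{document}
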